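\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\rt}{\tilde{\rho}}
\newcommand{\dl}{\Delta\lambda}

\title{A Short Convergence Analysis of Homotopy-SGD\\ for Non-Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) approaches a noise floor at a linear rate under the
Polyak-\L{}ojasiewicz condition, which non-convex objectives often satisfy only near their
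minimizers. Homotopy-SGD keeps its iterates in that region by slowly deforming an easy objective
into the target one. Gargiani, Zanelli, Tran-Dinh, Diehl and Hutter derived a linear rate for it
through a chain of five results. We give a self-contained proof consisting of one elementary lemma
and a three-line induction. The simplification comes from proving a stronger claim: the excess of
the expected optimality gap over the noise floor of plain SGD decays geometrically. The recursion
for this excess has no noise term, so no series has to be summed, and the limiting error improves
from $\sigma^2/(2\mu(1-\rt))$ to $\alpha L\sigma^2/(2\mu)$. The original statement has three slips
in its parameter conditions. We use the conditions that its proof requires and show that none of
the three corrections can be omitted.
\end{abstract}

\section{Introduction}
The subject of this paper is the convergence theory of Homotopy-SGD (H-SGD), a stochastic method
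for finite-sum problems
\begin{equation}\label{eq:problem}
\min_{w\in\mathbb{R}^d}\ \Big\{f(w)\coloneqq\frac1N\sum_{j=1}^N f_j(w)\Big\},
\end{equation}
whose objective is smooth and bounded below but may be non-convex. Given unbiased gradient
estimates $g(w,\xi)$ and a step-size $\alpha>0$, SGD repeats the update
\begin{equation}
w\gets w-\alpha\,g(w,\xi),
\end{equation}
each time with a fresh independent sample $\xi$.

Under the Polyak-\L{}ojasiewicz (PL) condition, the expected optimality gap of SGD decreases
linearly down to a level set by the noise \citep{polyak,karimi16}. If the condition is only local,
this guarantee needs a good starting point. Homotopy methods supply one by passing through a family
of problems, each initialized with an approximate solution of its predecessor.

The main theorem of \citet[Theorem~3.11]{hsgd} says that, with exponentially decreasing increments
of the homotopy parameter, the linear rate survives along the whole family. We refer to results of
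that paper with the prefix G, so this is Theorem~G3.11. Its proof adds a new noise term at every
homotopy iteration, and much of the work goes into controlling the resulting sums. We observe that
this accumulation is an artifact of the estimates, and that the proof becomes short once it is
avoided.

Section~\ref{sec:method} recalls the method and the related work. We then make two contributions.
\begin{enumerate}
\item In Section~\ref{sec:theory}, we obtain the linear rate of H-SGD from a single lemma, under the
original assumptions and with a smaller limiting error (Theorem~\ref{thm:main}). Theorem~G3.11,
with its parameter conditions corrected, is a special case (Corollary~\ref{cor:original}). The
entire proof of Theorem~\ref{thm:main} is in Appendices~\ref{app:lemma} and~\ref{app:main}.
\item We determine what is true without the corrections. One of them removes a contradiction
between the hypotheses. For the other two, Section~\ref{sec:toy} gives one-dimensional
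counterexamples. Proposition~\ref{prop:first} gives a valid bound when the first increment is left
as in the printed statement.
\end{enumerate}

\section{Homotopy-SGD}\label{sec:method}
A homotopy map $f(w,\lambda)$ joins a source objective $f(\cdot,0)$, for which an approximate
minimizer $w_0$ is available, to the target $f(\cdot,1)=f$ of Problem~\eqref{eq:problem}.
Algorithm~\ref{alg:hsgd} alternates between moving $\lambda$ and taking $k$ steps of SGD on the new
objective. We write $g(w,\xi,\lambda)$ for the estimate of $\nabla_w f(w,\lambda)$.

\begin{algorithm}[h]
\caption{H-SGD \citep{hsgd}}\label{alg:hsgd}
\begin{algorithmic}[1]
\State \textbf{input:} $w_0$, integers $n,k\geq1$, a schedule
$0=\lambda_0<\dots<\lambda_n=1$, and $\alpha>0$
\For{$i=0,\dots,n-1$}
\State $w_{i,0}\gets w_i$
\For{$t=0,\dots,k-1$}
\State $w_{i,t+1}\gets w_{i,t}-\alpha\,g(w_{i,t},\xi_{i,t},\lambda_{i+1})$
\EndFor
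\State $w_{i+1}\gets w_{i,k}$
\EndFor
\State \textbf{output:} $w_n$
\end{algorithmic}
\end{algorithm}

\subsection{Related Work}
The individual estimates that we use are standard. Our contribution is an induction claim that
makes most of the original argument unnecessary. We know of no other proof of Theorem~G3.11 than
the original one.

\medskip\noindent\textbf{Homotopy and Graduated Optimization.}
\citet{hazan} and \citet{iwakiri} analyze homotopies built by smoothing the objective. For general
homotopy maps, \citet{transfer} study optimality tracking under local strong convexity, and
\citet{hsgd} pass to a local PL condition. From the latter we take the algorithm, the assumptions,
the bounds on the increments and the estimate of how much an increment can raise the gap.

\medskip\noindent\textbf{SGD under the PL Condition.}
Combining smoothness with the PL inequality goes back to \citet{polyak}. \citet{karimi16} apply the
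argument to SGD, and \citet[Appendix~C]{karimi26} record it for noise of bounded variance.
Subtracting the limiting error from both sides, so that one SGD step becomes a contraction, is the
device used by \citet[proof of Theorem~4.6]{bottou} for a fixed strongly convex objective. We keep
that constant subtracted while the objective changes.

\medskip\noindent\textbf{Time-Varying Optimization.}
The closest later analysis is that of \citet[Theorem~3.1]{kim}, who take one noisy gradient step
per objective and unroll a recursion with a noise term and a drift term. \citet{pun} derive regret
bounds from a similar recursion. In both analyses the PL inequality is taken to be available at
every iterate. Here it is available only while the gap is small, and this has to be proved together
with the rate. Remark~\ref{rem:compare} compares the arguments in detail.

\section{Theoretical Analysis}\label{sec:theory}
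We list the assumptions (Section~\ref{sec:ass}) and state the lemma that describes one homotopy
iteration (Section~\ref{sec:prelim}). Optimality tracking (Section~\ref{sec:track}) and the linear
rate (Section~\ref{sec:rate}) follow from it independently of each other.

As in \citet{hsgd}, the analysis allows a vector parameter $\lambda\in[0,1]^z$ and a random $w_0$.
We put $\dl_{i+1}\coloneqq\Vert\lambda_{i+1}-\lambda_i\Vert$, and $\E$ denotes expectation over all
sources of randomness.

\subsection{Assumptions}\label{sec:ass}
The following conditions are Assumptions~G3.1--G3.6, except that we omit a connectedness
requirement from the first. They are in force throughout this section, for all
$w,v\in\mathbb{R}^d$ and $\lambda,\lambda'\in[0,1]^z$.

\begin{assumption}[reference value]\label{ass:ref}
For each $\lambda$, a non-empty set $W^*(\lambda)$ of local minimizers of $f(\cdot,\lambda)$ is
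fixed, on which $f(\cdot,\lambda)$ takes a single value $f^*(\lambda)$.
\end{assumption}

\begin{assumption}[regularity 1]\label{ass:reg1}
$|f(w,\lambda)-f(w,\lambda')|\leq\delta\Vert\lambda-\lambda'\Vert$ for a constant $\delta>0$.
\end{assumption}

\begin{assumption}[regularity 2]\label{ass:reg2}
$|f^*(\lambda)-f^*(\lambda')|\leq\gamma\Vert\lambda-\lambda'\Vert$ for a constant $\gamma>0$.
\end{assumption}

\begin{assumption}[$L$-smoothness]\label{ass:smooth}
$\Vert\nabla_w f(w,\lambda)-\nabla_w f(v,\lambda)\Vert\leq L\Vert w-v\Vert$ for a constant $L>0$.
\end{assumption}

\begin{assumption}[bounded variance]\label{ass:var}
$\E_\xi[g(w,\xi,\lambda)]=\nabla_w f(w,\lambda)$ and
$\E_\xi\Vert g(w,\xi,\lambda)-\nabla_w f(w,\lambda)\Vert^2\leq\sigma^2$ for a constant
$\sigma^2\geq0$.
\end{assumption}

The expected gap of a random vector $v$ is
$\phi_v(\lambda)\coloneqq\E[f(v,\lambda)]-f^*(\lambda)$.

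\begin{assumption}[expected PL condition]\label{ass:PL}
There are $\mu>0$ and $B>\frac{\sigma^2}{2\mu}$ such that every iterate $v=w_{i,t}$ with
$\phi_v(\lambda_{i+1})\leq B$ satisfies
\[
\E\Vert\nabla_w f(v,\lambda_{i+1})\Vert^2\geq2\mu\,\phi_v(\lambda_{i+1}).
\]
\end{assumption}

We fix a step-size $0<\alpha\leq1/L$ and set
\[
\varepsilon_i\coloneqq\phi_{w_i}(\lambda_i),\qquad
D\coloneqq\delta+\gamma,\qquad
\rho\coloneqq1-\alpha\mu,\qquad
\nu\coloneqq\frac{\alpha L\sigma^2}{2\mu}.
\]
We call $\nu$ the \emph{noise floor}. It satisfies $0\leq\nu\leq\frac{\sigma^2}{2\mu}<B$. The
original analysis takes logarithms to base $\rho$, so it presupposes $0<\rho<1$, and we do the
same. It also treats gaps as non-negative and divides by $\varepsilon_0$. Our theorem only needs
$\varepsilon_0\geq0$.

\subsection{Fundamental Theoretical Preliminaries}\label{sec:prelim}
When the gap is measured from the noise floor, a homotopy iteration obeys the same estimate as it
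would with exact gradients.

\begin{lemma}\label{lem:stage}
Let $0\leq i<n$. If $\varepsilon_i+D\,\dl_{i+1}\leq B$, then
\begin{equation}\label{eq:stage}
\varepsilon_{i+1}-\nu\leq\rho^k\big(\varepsilon_i-\nu+D\,\dl_{i+1}\big).
\end{equation}
\end{lemma}
\begin{proof}
The argument is given in Appendix~\ref{app:lemma}.
\end{proof}

\subsection{Optimality Tracking}\label{sec:track}
For a level $r\leq B$, define
\[
\epsilon_1\coloneqq\frac{B-r}{D},\qquad
\epsilon_2\coloneqq\frac{(1-\rho^k)\,r-\sigma^2/(2\mu)}{\rho^kD}.
\]
The tracking result, Theorem~G3.10, is an immediate consequence of the lemma. We record it for
completeness and do not use it later.

\begin{corollary}\label{cor:track}
If $\varepsilon_i\leq r\leq B$ and $\dl_{i+1}\leq\min\{\epsilon_1,\epsilon_2\}$, then
$\varepsilon_{i+1}\leq r$.
\end{corollary}
\begin{proof}
The argument is given in Appendix~\ref{app:track}.
\end{proof}

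\subsection{Linear Convergence Rate}\label{sec:rate}
For a desired rate $\rt$, define
\[
A\coloneqq\frac{\rt-\rho^k}{\rho^k}\cdot\frac{\varepsilon_0}{D}.
\]

\begin{theorem}\label{thm:main}
Let $\rho^k\leq\rt<1$, $0\leq\varepsilon_0\leq r$ and $\frac{\nu}{1-\rt}\leq r\leq B$. If
\begin{equation}\label{eq:schedule}
\dl_{i+1}\leq\min\{A\rt^{\,i},\,\epsilon_1\}\qquad(0\leq i<n),
\end{equation}
then
\begin{equation}\label{eq:main}
\varepsilon_i\leq\rt^{\,i}\varepsilon_0+\nu\qquad(0\leq i\leq n).
\end{equation}
\end{theorem}
\begin{proof}
The argument is given in Appendix~\ref{app:main}.
\end{proof}

Condition~\eqref{eq:schedule} is exactly the condition under which \citet{hsgd} run their
induction. Only in their last step do they replace it by a bound of the form $e^{-\eta i}$. In that
form the result reads as follows.

\begin{corollary}[Theorem~G3.11, corrected]\label{cor:original}
Let $\rt\in(0,1)$, $k\geq\log_\rho\rt$, $0<\varepsilon_0\leq r$ and
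$\frac{\sigma^2}{2\mu(1-\rt)}\leq r\leq B$. Put
\[
C_{\rt}\coloneqq
\begin{cases}
1&\text{if }k\geq\log_\rho\rt-\log_\rho(1+D/\varepsilon_0),\\
A&\text{otherwise.}
\end{cases}
\]
Suppose that $\dl_{i+1}\leq\min\{e^{-\eta i},\epsilon_1\}$ for $0\leq i<n$, where
$\eta\geq-\ln(C_{\rt}\,\rt)$, and that $\dl_1\leq C_{\rt}$. Then
\begin{equation}\label{eq:original}
\varepsilon_{i+1}\leq\rt^{\,i+1}\varepsilon_0+\frac{\sigma^2}{2\mu}\sum_{j=0}^{i}\rt^{\,j}
\qquad(0\leq i<n),
\end{equation}
and the last term may be replaced by $\nu$.
\end{corollary}
\begin{proof}
The argument is given in Appendix~\ref{app:original}.
\end{proof}

Inequality~\eqref{eq:original} is the conclusion of Theorem~G3.11. The hypotheses differ from the
printed ones in three places, and in each we follow what the original proof requires.
\begin{enumerate}
\item[(a)] \emph{The range of $\rt$.} The printed statement asks for
$\rt>1-\frac{\sigma^2}{2\mu B}$. This contradicts its hypothesis
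$\frac{\sigma^2}{2\mu(1-\rt)}\leq r\leq B$, so the literal statement is vacuous. The original proof
derives the reverse inequality. We drop the requirement.
\item[(b)] \emph{The sign in the bound on $\eta$.} The printed statement has
$\eta\geq\ln(C_{\rt}\,\rt)$. The last line of the original proof has the minus sign used above.
\item[(c)] \emph{The first increment.} The original proof needs $\dl_{i+1}\leq A\rt^{\,i}$ also at
$i=0$, where the exponential bound only gives $\dl_1\leq1$. We therefore add
$\dl_1\leq C_{\rt}$, which is automatic when $C_{\rt}=1$.
\end{enumerate}
Section~\ref{sec:toy} shows that~\eqref{eq:original} can fail if either (b) or (c) is omitted.
Without (c), the rate and the noise floor nevertheless persist, at the price of one transient term.

\begin{proposition}\label{prop:first}
Assume the hypotheses of Corollary~\ref{cor:original} other than $\dl_1\leq C_{\rt}$. Then
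\[
\varepsilon_i\leq\rt^{\,i}\varepsilon_0+\nu+\rho^{ki}D\,(\dl_1-A)\qquad(1\leq i\leq n).
\]
Moreover, if~\eqref{eq:original} holds for $i=0$, then it holds for all $0\leq i<n$.
\end{proposition}
\begin{proof}
The argument is given in Appendix~\ref{app:first}.
\end{proof}

\section{Evaluation on a Toy-Problem}\label{sec:toy}
We test corrections (b) and (c) on a problem whose iterates can be computed exactly. Let $d=N=1$
and
\[
f(w,\lambda)=H(w-\lambda),\qquad
H(x)=\begin{cases}x^2/2&\text{if }|x|\leq2,\\ 2|x|-2&\text{otherwise.}\end{cases}
\]
With exact gradients, Assumptions~\ref{ass:ref}--\ref{ass:var} hold for
$W^*(\lambda)=\{\lambda\}$, $f^*=0$, $\delta=2$, $\gamma=L=1$ and $\sigma=0$. The minimizers form a
connected path, as Assumption~G3.1 asks.

Take $\alpha=\frac12$, $k=1$ and $w_0=-\frac14$. By induction, $x_i\coloneqq\lambda_i-w_i$
satisfies
\[
x_0=\tfrac14,\qquad x_{i+1}=\tfrac12(x_i+\dl_{i+1})\in(0,1],
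\]
and all iterates lie in the quadratic part of $H$. Hence Assumption~\ref{ass:PL} holds with
$\mu=1$ and $B=4$. Choosing $r=1$ and $\rt=\frac34$ gives
\[
\rho=\tfrac12,\qquad\epsilon_1=1,\qquad\varepsilon_0=\tfrac1{32},\qquad C_{\rt}=A=\tfrac1{192}.
\]
If the last increment is at least $\frac12$, then $x_n>\frac14$. In that case
$\varepsilon_n>\varepsilon_0>\rt^{\,n}\varepsilon_0$, which violates~\eqref{eq:original}. This
happens for both of the following schedules.
\begin{itemize}
\item For $n=2$ and $(\dl_1,\dl_2)=(\frac1{192},\frac{191}{192})$, the hypotheses of
Corollary~\ref{cor:original} hold if $\eta=0$ is allowed, as it is under the printed sign. So (b)
cannot be omitted.
\item For $n=1$ and $\dl_1=1$, all hypotheses other than $\dl_1\leq C_{\rt}$ hold, however large
$\eta$ is. So (c) cannot be omitted.
\end{itemize}
The violations are strict, so they persist if Assumption~\ref{ass:var} is used with a small
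positive $\sigma^2$. The corrected hypotheses are consistent: with $k=8$ in place of $k=1$ we get
$A=\frac{191}{96}$ and $C_{\rt}=1$, and the second schedule satisfies all of them.

\section{Conclusions and Future Work}
The linear rate of H-SGD follows from a single contraction estimate for the gap in excess of the
noise floor. The same argument shows that noise does not accumulate over homotopy iterations, so
the limiting error bound is the usual one for SGD on a fixed PL objective. Like the original
analysis, ours assumes the PL inequality in expectation along the iterates. Replacing it by a
pointwise local condition would require controlling the probability that an iterate leaves the PL
region, which we have not attempted.

\appendix
\section{Additional Remarks}
\begin{remark}\label{rem:compare}
The original proof has five parts.
\begin{enumerate}
\item Proposition~G3.7 shows, by a descent computation, that SGD keeps the gap at most $B$.
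\item Theorem~G3.8 repeats that computation, unrolls it and sums a geometric series.
\item Lemma~G3.9 bounds the effect of an increment.
\item The proof of Theorem~G3.10 combines these into the recursion
$\varepsilon_{i+1}\leq\rho^k(\varepsilon_i+D\,\dl_{i+1})+\frac{\sigma^2}{2\mu}$.
\item The proof of Theorem~G3.11 solves the desired inequality for the increment, bounds the
solution by comparing two geometric sums, and evaluates a further sum to return to the level $r$.
\end{enumerate}
We keep one descent computation and the bound on the effect of an increment. Centering at $\nu$
merges parts 1 and 2, since a contraction towards a point below $B$ also preserves the level $B$.
It further gives the recursion of part 4 with $(1-\rho^k)\nu$ in place of $\frac{\sigma^2}{2\mu}$.
With this constant, the $k$ SGD steps have the fixed point $\nu$ in every homotopy iteration, so
the sums in part 5 never arise.

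The route of \citet{kim} ends with a convolution of the noise and drift terms against a geometric
sequence. To reach Theorem~G3.11 that way, one would still have to evaluate this convolution for
the given schedule and prove that every inner iterate has gap at most $B$. Our argument has no
convolution, and the bound being proved is itself what keeps the gap small.
\end{remark}

\section{Proof of Lemma~\ref{lem:stage}}\label{app:lemma}
\begin{proof}
Write $F=f(\cdot,\lambda_{i+1})$ and $u_t=\phi_{w_{i,t}}(\lambda_{i+1})$, so that
$u_k=\varepsilon_{i+1}$. Assumptions~\ref{ass:reg1} and~\ref{ass:reg2} give
\begin{equation}\label{eq:drift}
u_0\leq\varepsilon_i+D\,\dl_{i+1}\leq B.
\end{equation}
Integrating $\nabla F$ along a segment and using Assumption~\ref{ass:smooth} gives
$F(w+h)\leq F(w)+\langle\nabla F(w),h\rangle+\frac L2\Vert h\Vert^2$. Take
$h=-\alpha g(w,\xi,\lambda_{i+1})$. By Assumption~\ref{ass:var} and $\alpha L\leq1$,
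\begin{align*}
\E_\xi[F(w+h)]
&\leq F(w)-\alpha\Vert\nabla F(w)\Vert^2
+\tfrac{L\alpha^2}{2}\big(\Vert\nabla F(w)\Vert^2+\sigma^2\big)\\
&\leq F(w)-\tfrac\alpha2\Vert\nabla F(w)\Vert^2+\alpha\mu\nu.
\end{align*}
Suppose that $t<k$ and $u_t\leq B$. Put $w=w_{i,t}$, which is independent of $\xi_{i,t}$, and take
expectations.\footnote{They are finite. The target is bounded below, hence so is $F$ by
Assumption~\ref{ass:reg1}. Thus $u_t\leq B$ makes $F(w_{i,t})$ integrable, and the last display
then does the same for $\Vert\nabla F(w_{i,t})\Vert^2$ and $F(w_{i,t+1})$.}
Assumption~\ref{ass:PL} yields $u_{t+1}\leq u_t-\alpha\mu u_t+\alpha\mu\nu$, that is,
\begin{equation}\label{eq:step}
u_{t+1}-\nu\leq\rho\,(u_t-\nu).
\end{equation}
The right-hand side is at most $\rho(B-\nu)\leq B-\nu$, so $u_{t+1}\leq B$ as well.
Therefore~\eqref{eq:step} holds for all $t<k$, and $u_k-\nu\leq\rho^k(u_0-\nu)$.
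Inserting~\eqref{eq:drift} gives~\eqref{eq:stage}.
\end{proof}

\section{Proof of Corollary~\ref{cor:track}}\label{app:track}
\begin{proof}
Since $r+D\epsilon_1=B$, Lemma~\ref{lem:stage} applies and gives
$\varepsilon_{i+1}\leq\rho^k(r+D\epsilon_2)+\nu=r-\frac{\sigma^2}{2\mu}+\nu\leq r$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Inequality~\eqref{eq:main} is trivial for $i=0$. Suppose that it holds for some $i<n$. Then
$\varepsilon_i\leq r$: this is a hypothesis if $i=0$, and otherwise
$\varepsilon_i\leq\rt r+\nu\leq r$. Hence $\varepsilon_i+D\,\dl_{i+1}\leq r+D\epsilon_1=B$, and
Lemma~\ref{lem:stage} together with~\eqref{eq:schedule} gives
\[
\varepsilon_{i+1}-\nu
\leq\rho^k(\varepsilon_i-\nu)+\rho^kDA\,\rt^{\,i}
\leq\rho^k\rt^{\,i}\varepsilon_0+(\rt-\rho^k)\,\rt^{\,i}\varepsilon_0
=\rt^{\,i+1}\varepsilon_0.\qedhere
\]
\end{proof}

\section{Proof of Corollary~\ref{cor:original}}\label{app:original}
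\begin{proof}
The condition $k\geq\log_\rho\rt$ means $\rho^k\leq\rt$. The first case in the definition of
$C_{\rt}$ means $\rho^k(1+D/\varepsilon_0)\leq\rt$, which is $A\geq1$. Thus
$C_{\rt}=\min\{1,A\}$, so $\dl_1\leq A$ and
\begin{equation}\label{eq:exp}
\dl_{i+1}\leq e^{-\eta i}\leq(C_{\rt}\,\rt)^i\leq A\rt^{\,i}\qquad(1\leq i<n).
\end{equation}
As $\nu\leq\frac{\sigma^2}{2\mu}$, Theorem~\ref{thm:main} applies, and~\eqref{eq:main}
implies~\eqref{eq:original}.
\end{proof}

\section{Proof of Proposition~\ref{prop:first}}\label{app:first}
\begin{proof}
Put $q=\rho^k$, and note that~\eqref{eq:exp} remains valid. We first show by induction that
$\varepsilon_i+D\,\dl_{i+1}\leq B$ for $0\leq i<n$. For $i=0$ this follows from
$\varepsilon_0\leq r$ and $\dl_1\leq\epsilon_1$. For $i\geq1$, Lemma~\ref{lem:stage} at index $i-1$
gives $\varepsilon_i\leq qB+\nu$. Averaging the bounds $\dl_{i+1}\leq A$ and
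$\dl_{i+1}\leq\epsilon_1$ with weights $q$ and $1-q$ gives
\[
D\,\dl_{i+1}\leq(\rt-q)\,r+(1-q)(B-r)=(1-q)B-(1-\rt)\,r\leq(1-q)B-\nu.
\]
Adding the two estimates completes the induction.

Lemma~\ref{lem:stage} thus applies at every index. In terms of
$y_i\coloneqq\varepsilon_i-\nu-\rt^{\,i}\varepsilon_0$, it reads
\[
y_{i+1}\leq q\,y_i+qD\,(\dl_{i+1}-A\rt^{\,i}).
\]
Since $y_0=-\nu\leq0$, we have $y_1\leq qD(\dl_1-A)$. By~\eqref{eq:exp}, $y_{i+1}\leq q\,y_i$ for
$i\geq1$. This proves the first assertion. If~\eqref{eq:original} holds for $i=0$, then $y_1$ is at
most the non-negative number $\frac{\sigma^2}{2\mu}-\nu$. The same is then true of every later
$y_i$, which gives~\eqref{eq:original} for all $i$.
\end{proof}

\end{document}
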